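\documentclass[a4paper,11pt]{article}
\usepackage[textwidth=151mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\RPL}{\mathrm{RPL}}
\newcommand{\RPLM}{\mathrm{RPL}(\odot)}
\newcommand{\LPH}{\mathit{L\Pi}\frac12}
\newcommand{\LPHF}{\LPH(\rightarrow_P^-)}
\newcommand{\scale}{\mathrm{scale}}
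\newcommand{\wt}{\operatorname{wt}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\defstyle}[1]{\textbf{#1}}

\title{The length of neural networks as fuzzy logic formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\ReLU$-activated neural network can be written as a fuzzy logic formula by unfolding it into a tree. For width $w$ and depth $d$, the tree has up to $w^d$ input leaves. We show that in the worst case no choice of connectives avoids this cost, provided that the formula is exact and the connectives are lexicographically smooth and have bounded arity. Such connectives include those of Rational Pavelka logic with product, all $C^1$ connectives, and all Lipschitz connectives that are convex or semialgebraic. For an explicit network, every such formula with connectives of arity at most $k$ has length at least $(w/(2560kd^2))^d$. This is optimal up to a constant factor for fixed $d$ and $k$, and it becomes exponential in a power of the network size when $d$ grows suitably. The same networks separate all adjacent depths exponentially for exact computation, even against arbitrary Lipschitz activation functions. The smoothness assumption for formulae cannot be dropped: every continuous piecewise affine function of $n$ variables with rational coefficients has a formula of length $n^{O(1)}$ over suitable binary Lipschitz connectives.
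\end{abstract}

\section{Introduction}\label{section: introduction}

A feedforward neural network is a layered directed graph in which each neuron applies $\ReLU(x)=\max\{0,x\}$ to an affine combination of the values on the previous layer. The value of a neuron is computed once and then used by the whole next layer. A formula, by contrast, is a tree, and the truth value of a subformula is passed to a single connective.

Heiman, Kuusisto and Turunen \cite{HKT} characterise neural networks with rational parameters by the fuzzy logic $\RPLM_{\leq 1}$, which is Rational Pavelka logic with multiplication by constants. They characterise $\ReLU$-polynomials by the stronger logics $\RPLM$ and $\LPHF$. Their translations start from the unfolded network, in which a neuron is copied every time it is used. For width $w$ and depth $d$, this term has up to $w^d$ occurrences of variables.

One motivation for such characterisations is explainability, for which the length of the formula is decisive. So is the blow-up caused by the translation, by the choice of logic, or by the networks themselves? For a particular logic, one can often show that long formulae are needed by counting slopes or linear pieces. Such arguments are fragile. The standard example is the $d$-fold iterate of the tent map, which has $2^d$ linear pieces, but it has a formula with $d$ connectives as soon as the tent map is made a connective.

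We prove a lower bound that survives such changes of logic. We allow any set of connectives of bounded arity that are \emph{lexicographically smooth} in the sense of Nesterov \cite{Nesterov}, meaning that they are Lipschitz and that one-sided directional derivatives can be taken repeatedly. The set may be infinite and tailored to the network. There is no bound on the Lipschitz constants, degrees or numbers of pieces of the connectives. The length of a formula is the number of occurrences of proposition symbols in it, and a formula \emph{represents} a network if it computes it exactly on the cube $[-1,1]^n$ up to the linear scaling used in \cite{HKT}. For $w\geq d\geq 2$, we define an explicit network $N_{w,d}$ of width at most $w$ and depth $d$, with rational weights in $[0,1]$. Our main result is the following.

\begin{restatable*}{theorem}{firsttheorem}\label{theorem: formulae}
Let $w\geq d\geq 2$ and $k\geq 1$. Every formula that represents $N_{w,d}$ and whose connectives are lexicographically smooth and of arity at most $k$ has length at least
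\[
\left(\frac{w}{2560\,k\,d^2}\right)^{d}.
\]
\end{restatable*}

Length $w^d$ suffices in $\RPLM_{\leq1}$ for every rational network with weights in $[-1,1]$. Hence, for fixed depth, unfolding is optimal in the worst case up to a constant factor, in all lexicographically smooth extensions of this logic of bounded arity. For growing depth we obtain networks with $M$ neurons whose formulae have length $2^{\Omega(M^{1/3})}$.

The method also applies when values may be shared but one layer is missing. In a \emph{generalised network of arity $k$}, each hidden neuron applies its own locally Lipschitz function to $k$ linear combinations of earlier values, and the output is affine. The network $N_{w,d}$ is such a network with $d-1$ hidden layers and $k=1$.

\begin{restatable*}{theorem}{secondtheorem}\label{theorem: depth}
Let $w\geq d\geq 3$ and $k\geq1$. Every generalised network of arity $k$ with at most $d-2$ hidden layers that agrees with $N_{w,d}$ on a neighbourhood of the origin has at least $2^{w/(32d^2)-k-1}$ hidden neurons.
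\end{restatable*}

Theorem~\ref{theorem: depth} needs only Lipschitz continuity, and one might expect the same of Theorem~\ref{theorem: formulae}. Our third result shows that this is false. With arbitrary Lipschitz connectives, the length can be bounded in terms of the number of inputs alone.

\begin{restatable*}{theorem}{thirdtheorem}\label{theorem: Lipschitz}
There is a polynomial $\pi$ such that every continuous piecewise affine function $f\colon[0,1]^n\to[0,1]$ with rational coefficients is the truth function of a formula of length at most $\pi(n)$ whose connectives are binary Lipschitz functions, chosen depending on $f$.
\end{restatable*}

Table~\ref{table: summary} summarises the results on formulae. Our lower bounds concern exact computation on real inputs. They give no bounds for uniform approximation or for Boolean formulae, and they do not cover discontinuous connectives such as the unrestricted product implication. Remark~\ref{remark: sharpness} explains why exactness and continuity are needed when the connectives may be chosen freely.

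\begin{table}[ht]
\caption{Worst-case length of a formula representing a rational network of width $w$ and fixed depth $d\geq2$ with weights in $[-1,1]$.}
\label{table: summary}
\begin{center}
\def\arraystretch{1.4}
\begin{tabular}{|l|l|}
\hline
Logic & Length\\
\hline
$\RPLM_{\leq1}$, $\RPLM$, $\LPHF$ & $\Theta(w^d)$\\
\hline
All lexicographically smooth binary connectives & $\Theta(w^d)$\\
\hline
All Lipschitz binary connectives & $w^{O(1)}$, independently of $d$\\
\hline
All continuous binary connectives & $O(w^2)$, by Kolmogorov \cite{Kolmogorov}\\
\hline
\end{tabular}
\end{center}
\end{table}

\medskip
\textbf{Related work}

\medskip
The link between neural networks and {\L}ukasiewicz logic goes back to McNaughton's theorem \cite{McNaughton} and was developed for rational and real parameters in \cite{Amato,DiNola}. Compact logical descriptions of networks are available if one leaves the format of a single formula in the input symbols. See the substitution graphs of Zhang and B\"olcskei \cite{ZB} and the polynomial-size representation of Preto and Finger \cite{PF}. Theorem~\ref{theorem: formulae} shows that a departure of this kind is necessary.

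For explicit Boolean functions and all binary Boolean connectives, the classical lower bound of Nechiporuk \cite{Nechiporuk} is slightly below quadratic. Tur\'an and Vatan \cite{TV} proved nonlinear lower bounds for formulae with real-valued gates. Much stronger bounds are known when the gates are restricted, for example in Mulmuley's parallel model without bit operations \cite{Mulmuley} and for hazard-free circuits \cite{hazard}. We know of no earlier superpolynomial lower bound for a polynomial-size network that allows all piecewise linear binary connectives.

Telgarsky \cite{Telgarsky} and Arora, Basu, Mianjy and Mukherjee \cite{Arora} separated distant depths by counting pieces. Their bounds rely on activation functions with few pieces. Safran \cite{Safran} recently proved an exponential hierarchy between adjacent depths for $\ReLU$ networks. It holds even for $L_2$ approximation, but the construction has an exponential geometric scale. For targets with polynomial Lipschitz constant on the unit cube, he proves an exact separation between two and three hidden layers. Theorem~\ref{theorem: depth} gives such an exact separation at every fixed depth and for all Lipschitz activation functions. Approximate versions of separations in this regime face barriers from circuit complexity \cite{VS}.

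Several ideas in our proofs have earlier forms. Shrinking a formula by restrictions is due to Subbotovskaya \cite{Subbotovskaya}, and our decomposition of a tree into blocks is of the kind used in parallel evaluation \cite{Brent,MR}. Restricting the input so that a layer of $\ReLU$ neurons becomes linear is used in \cite{MB,SRV}. Lemma~\ref{lemma: additivity} is in the spirit of known results on directional derivatives of Lipschitz functions \cite{PZ}. The new step is to replace restrictions by tangents at generic points of a random face of the network, where a whole block of connectives collapses regardless of its complexity. The proof of Theorem~\ref{theorem: Lipschitz} borrows shifted grids from Kolmogorov's superposition theorem \cite{Kolmogorov} and locates a point by repeated zooming, as in \cite{MadH}. For superpositions of functions with prescribed smoothness, see the survey \cite{Vitushkin}.

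\section{Preliminaries}

We write $\Z$, $\Q$ and $\R$ for the integers, rationals and reals. A \defstyle{form} on a real vector space is a linear map to $\R$. Forms on $\R^I$ are identified with their coefficient vectors, and $\wt(\nu)$ is the number of nonzero entries of a vector $\nu$. A matrix is \defstyle{superregular} if all its square submatrices are invertible. By Cauchy's determinant formula, the matrices $\bigl(\frac1{i+j}\bigr)_{i,j=1}^n$ are superregular. A function is \defstyle{piecewise affine} if at each point it agrees with one of finitely many affine functions, called its pieces.

\subsection{Neural networks}

A \defstyle{neural network of depth $d$} consists of a layer of input variables $\xi_1,\dots,\xi_n$ followed by $d$ layers of neurons. Each neuron applies $\ReLU$ to the sum of a bias and a weighted sum of the values on the previous layer. The last layer is a single output neuron, and the other $d-1$ layers of neurons are \defstyle{hidden}. The \defstyle{width} is the largest size of a layer, including the input layer. The network is \defstyle{rational} if its weights and biases are. We write $N(\xi)$ for the output of $N$ on input $\xi$.

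A \defstyle{generalised network of arity $k$} has hidden neurons arranged in layers. Each of them applies a locally Lipschitz function $\R^k\to\R$, which may depend on the neuron, to $k$ real linear combinations of the inputs and of the neurons on all earlier layers. The output is an affine combination of the inputs and the hidden neurons.

\subsection{Lexicographic smoothness}

Let $G\colon\R^p\to\R$ be locally Lipschitz. Its \defstyle{tangent} at $z\in\R^p$ is the function
\[
T_zG(u):=\lim_{\varepsilon\downarrow0}\frac{G(z+\varepsilon u)-G(z)}{\varepsilon},
\]
provided that the limit exists for all $u\in\R^p$. A tangent is Lipschitz but need not be linear. For example, $T_0\ReLU=\ReLU$. Tangents of vector-valued maps are taken coordinatewise.

\begin{definition}[Nesterov \cite{Nesterov}]
A locally Lipschitz function $G\colon\R^p\to\R$ is \defstyle{lexicographically smooth} if $T_{z_j}\cdots T_{z_1}G$ exists for every finite sequence $z_1,\dots,z_j\in\R^p$.
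\end{definition}

This class is closed under composition. It contains all $C^1$ functions, all convex functions, and all locally Lipschitz functions that are semialgebraic or, more generally, definable in an o-minimal expansion of the real field (Lemma~\ref{lemma: chain rule}).

\subsection{Logics}

A \defstyle{connective} of arity $r\geq0$ is any function $[0,1]^r\to[0,1]$. Connectives of arity $0$ are truth constants. We call a connective lexicographically smooth if its composition with the coordinatewise truncation $\R^r\to[0,1]^r$ is. Formulae are built from proposition symbols $p_1,p_2,\dots$ and connectives. A formula $\varphi$ in $p_1,\dots,p_n$ determines a \defstyle{truth function} $[0,1]^n\to[0,1]$, which we also denote by $\varphi$.

Rational Pavelka logic $\RPL$ has the implication $a\rightarrow_Lb=\min\{1,1-a+b\}$ and a truth constant $\overline r$ for each $r\in\Q\cap[0,1]$. It defines
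\[
\neg a=1-a,\qquad a\oplus b=\min\{1,a+b\},\qquad a\ominus b=\max\{0,a-b\}
\]
by formulae in which each argument occurs once. The logic $\RPLM$ adds the product $a\odot b=ab$; see \cite{Hajek}. In its fragment $\RPLM_{\leq1}$, one factor of each product must be free of proposition symbols. The logic $\LPHF$ of \cite{HKT} has $\rightarrow_L$, $\odot$, $\overline0$, $\overline{1/2}$ and a division $\rightarrow_P$ that is applied only to formulae without proposition symbols. Those formulae define exactly the rational truth constants, and we read them as such. With this convention, all connectives of these logics are lexicographically smooth and have arity at most $2$.

\section{Equivalence and length}

Following \cite{HKT}, let $\scale_\kappa(x):=\frac{\kappa+x}{2\kappa}$ for $\kappa\geq1$.

\begin{definition}
A formula $\varphi$ \defstyle{represents} a network $N$ with $n$ inputs if there is a $\kappa\geq1$ such that
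\[
\varphi\bigl(\scale_\kappa(\xi_1),\dots,\scale_\kappa(\xi_n)\bigr)=\scale_\kappa(N(\xi))\qquad\text{for all }\xi\in[-1,1]^n.
\]
The \defstyle{length} of $\varphi$ is the number of occurrences of proposition symbols in $\varphi$.
\end{definition}

In the terminology of \cite{HKT}, such a formula is $(1,\kappa)$-equivalent to the output neuron. Connectives and constants do not count towards the length, which only strengthens the lower bound. The matching upper bound is a small variant of the translation in \cite{HKT}.\footnote{In \cite{HKT}, a characterisation of rational networks is also stated for $\RPL$. We do not use it, and it needs a restriction on the weights or separate input and output scales. Indeed, formulae of $\RPL$ have integer slopes and a common scaling preserves slopes, so no such formula represents $\ReLU(\xi_1/2)$.}

\begin{proposition}\label{proposition: upper bound}
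Every rational network of width at most $w$ and depth $d$ with weights in $[-1,1]$ is represented by a formula of $\RPLM_{\leq1}$ of length at most $w^d$.
\end{proposition}
\begin{proof}
Unfold the network into a term, which has at most $w^d$ occurrences of variables. Choose an integer $\kappa\geq 2$ such that all subterms take values in $[-\kappa/2,\kappa/2]$ on $[-1,1]^n$. Translate $\xi_j$ to $p_j$ and a bias $b$ to $\overline{\scale_\kappa(b)}$. If $t$ and $t'$ translate to $\varphi$ and $\varphi'$, and $r\in\Q\cap[0,1]$, translate
\[
\begin{aligned}
t+t'&\ \text{ to }\ (\varphi\ominus\overline{1/4})\oplus(\varphi'\ominus\overline{1/4}),&\qquad
\ReLU(t)&\ \text{ to }\ (\varphi\ominus\overline{1/2})\oplus\overline{1/2},\\
rt&\ \text{ to }\ (\overline r\odot\varphi)\oplus\overline{(1-r)/2},&
-t&\ \text{ to }\ \neg\varphi.
\end{aligned}
\]
By induction, each formula takes the value $\scale_\kappa$ of its term. No clause duplicates a subformula.
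\end{proof}

\section{Lengths of fuzzy logic characterisations}

In this section we define the hard networks and outline the proofs. The complete arguments are in the appendices.

\subsection{The hard networks}\label{section: hard networks}

Let $w\geq d\geq2$, and put $L:=d-1$, $m:=\lfloor w/d\rfloor$ and $n:=Lm$. Let $A$ and $B$ be the matrices with entries $\frac1{i+j}$ of orders $n$ and $m$, respectively. Given $\xi\in\R^n$, split $A\xi$ into vectors $x^1,\dots,x^L\in\R^m$ and set
\begin{equation}\label{equation: hard}
a^1:=x^1,\qquad a^{l+1}:=x^{l+1}+B\,\ReLU(a^l),\qquad f:=\sum_{i=1}^m\ReLU(a^L_i),
\end{equation}
where $\ReLU$ acts coordinatewise.

The network $N_{w,d}$ computes $1+f$ on $[-1,1]^n$. Its hidden layer $l$ has $m$ \emph{working neurons} with values $\ReLU(a^l_i)$ and $n$ \emph{copy neurons} with values $\xi_j+1$. On later layers, the working neurons obtain $x^l$ from the preceding copy neurons, using a bias to remove the added ones. The output neuron adds the bias $1$ to the sum of the last working neurons. Thus $N_{w,d}$ is rational, has depth $d$ and width $dm\leq w$, and has all weights in $[0,1]$.

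\subsection{A lower bound for formulae}

\firsttheorem
\begin{proof}
(Sketch) Every working neuron has its own coordinate of $A\xi$, so the numbers $a^l_i$ can be prescribed freely. Give a few randomly chosen ones on each layer nonzero values with random signs, and keep the others at zero. The corresponding inputs form an open cone in a subspace $Y$. The tangent of $f$ at a point of this cone, restricted to a suitable subspace, is a function of the same kind with one layer fewer.

At a generic point of the cone, the tangent of every connective is additive along the directions that come from $Y$. Cut the formula into blocks with about $m/L$ leaves each. Superregularity of $B$ implies that, for most blocks, the values of all leaves can be matched by moving within $Y$. By additivity, such a block needs only boundedly many leaves, if we let leaves be arbitrary forms. Each round therefore shortens the formula by a factor of order $m/(kL)$. There are $L-1$ such rounds, and superregularity of $A$ provides one more. The function that remains still needs about $m$ leaves. The details are in Appendices~\ref{appendix: tangents}--\ref{appendix: formulae}.
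\end{proof}

\begin{corollary}\label{corollary: optimal}
Let $\cL$ be a logic that contains $\RPLM_{\leq1}$ and whose connectives are lexicographically smooth and of bounded arity.
\begin{enumerate}
\item Fix $d\geq2$. Over all rational networks of width at most $w$ and depth $d$ with weights in $[-1,1]$, the maximum length of a shortest representing formula of $\cL$ is $\Theta(w^d)$.
\item There are rational networks with at most $M$ neurons and weights in $[0,1]$ all of whose representing formulae in $\cL$ have length $2^{\Omega(M^{1/3})}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Proposition~\ref{proposition: upper bound} and Theorem~\ref{theorem: formulae}. For the second, let $k$ bound the arities and take $w=5120kd^2$. Then $N_{w,d}$ has $O(d^3)$ neurons, and the lower bound is $2^d$.
\end{proof}

\begin{remark}
The proof uses nothing about $A$ and $B$ except superregularity, and it permits any lexicographically smooth functions in place of $\scale_\kappa$ and its inverse.

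The bound also holds for all networks whose parameters are sufficiently close to those of $N_{w,d}$, and hence on a parameter set of positive measure. Near the origin, the copy neurons and the output neuron of such a network remain active. Eliminating them leaves a constant plus a function as in Definition~\ref{definition: Lm}, in coordinates $x=A'\xi+b$ with $A'$ close to $A$ and $b$ close to $0$. Superregularity is an open condition, so Proposition~\ref{proposition: superpositions} applies at the point $x=0$.
\end{remark}

\subsection{A lower bound for networks with fewer layers}

\secondtheorem
\begin{proof}
(Sketch) We use the same random cone. A given first-layer neuron of the generalised network fails to become linear in the restricted tangent only with exponentially small probability. If there are few neurons, one choice of the cone works for all of them. We can then remove one layer from each of the two networks and repeat. Eventually the generalised network is affine and the target is not. The details are in Appendix~\ref{appendix: depth}.
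\end{proof}

\subsection{Connectives that are only Lipschitz}

\thirdtheorem
\begin{proof}
(Sketch) A single number of magnitude about $r$ can encode a scale $r$, one of finitely many control states, and a real accumulator. A Lipschitz connective can update this number using the digits of an input at scale $r$, for infinitely many scales at once. Such behaviour is what lexicographic smoothness excludes. An integer form whose value is known to be of order at most $r$ can be evaluated exactly from these digits and the remainders. In this way, a chain of connectives finds the active piece of $f$ by visiting at most $n+1$ scales. It may fail near the points where a digit or a scale changes, so we run shifted copies and take their median. The details are in Appendix~\ref{appendix: Lipschitz}.
\end{proof}

\begin{remark}\label{remark: sharpness}
Theorem~\ref{theorem: formulae} also fails if exactness or continuity is dropped. By Kolmogorov's theorem \cite{Kolmogorov}, every continuous function on $[0,1]^n$ can be written as $\sum_{q=0}^{2n}\Phi_q\bigl(\sum_{j=1}^n\phi_{qj}(x_j)\bigr)$ with continuous $\Phi_q$ and $\phi_{qj}$. Approximating these by polynomials gives arbitrarily good uniform approximations of length $n(2n+1)$.

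With discontinuous piecewise affine binary connectives, a network with $M$ neurons has an exact formula of length $O(Mn)$. One passes along a rescaled copy of the number $3q+\alpha$. Here the integer $q$ records which of the neurons evaluated so far are active, and $\alpha\in[-1,1]$ accumulates, one input at a time, a small multiple of the affine function that feeds the next neuron.
\end{remark}

\section{Conclusion}

We have determined, for each fixed depth and up to a constant factor, how long a fuzzy logic formula must be in the worst case to represent a neural network with weights in $[-1,1]$ exactly. The answer is the size of the unfolded network, and it is the same in $\RPLM_{\leq1}$ as in every extension by lexicographically smooth connectives of bounded arity. Within this class, short exact descriptions of networks therefore require a mechanism such as naming or sharing intermediate values.

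Some questions remain. The factor $d^2$ in Theorem~\ref{theorem: formulae} may be improvable. We do not know whether a similar bound holds for all continuous semialgebraic connectives, including roots. It would also be interesting to know whether a single finite set of Lipschitz connectives gives formulae of polynomial size for all rational networks.

\appendix

\section{Tangents}\label{appendix: tangents}

In this section we collect the analytic facts that we need. The first lemma is standard; see \cite{Nesterov}.

\begin{lemma}\label{lemma: chain rule}
If $G$ and the coordinates of $g$ are lexicographically smooth, then so is $G\circ g$, and $T_z(G\circ g)=T_{g(z)}G\circ T_zg$. All $C^1$ functions, convex functions and locally Lipschitz o-minimally definable functions on $\R^p$ are lexicographically smooth.
\end{lemma}
\begin{proof}
We have $g(z+\varepsilon u)=g(z)+\varepsilon T_zg(u)+o(\varepsilon)$, and $G$ is locally Lipschitz. This gives the formula. Tangents of lexicographically smooth functions are lexicographically smooth, so the formula can be iterated. The tangent of a $C^1$ function is linear, and the tangent of a convex function exists and is convex. For a locally Lipschitz definable function, the tangent exists by the monotonicity theorem and is definable.
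\end{proof}

The next lemma says that, at almost every point of a parametrised set, the tangent of $G$ is additive along that set. The set may lie entirely among the points where $G$ is not differentiable.

\begin{lemma}\label{lemma: additivity}
Let $G\colon\R^p\to\R$ be lexicographically smooth, let $Z$ be an open subset of a finite-dimensional space $Y$, and let $\gamma\colon Z\to\R^p$ be locally Lipschitz. For almost every $z\in Z$, the derivative $\gamma'(z)$ exists and $G^*:=T_{\gamma(z)}G$ satisfies
\[
G^*(u+\gamma'(z)y)=G^*(u)+G^*(\gamma'(z)y)\qquad\text{for all }u\in\R^p,\ y\in Y.
\]
In particular, $y\mapsto G^*(\gamma'(z)y)$ is linear.
\end{lemma}
\begin{proof}
The derivative exists almost everywhere by Rademacher's theorem. Tangents are continuous and $\Q^p$ is countable, so it suffices to treat one fixed $u\in\Q^p$. The continuous functions
\[
D_j(z):=j\bigl(G(\gamma(z)+u/j)-G(\gamma(z))\bigr)
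\]
converge pointwise to $D(z):=T_{\gamma(z)}G(u)$. By Egorov's theorem, $Z$ is up to a null set a countable union of compact sets $E$ on which the convergence is uniform. The restriction of $D$ to each $E$ is continuous.

Almost every $z\in E$ is a density point of $E$ at which $\gamma$ is differentiable. For such a $z$ and any $y\in Y$, there are points $z_j\in E$ with $z_j=z+y/j+o(1/j)$. Then $\gamma(z_j)=\gamma(z)+\gamma'(z)y/j+o(1/j)$. Since $G$ is locally Lipschitz,
\[
j\Bigl(G\bigl(\gamma(z)+\tfrac1j(u+\gamma'(z)y)\bigr)-G(\gamma(z))\Bigr)
=D_j(z_j)+j\bigl(G(\gamma(z_j))-G(\gamma(z))\bigr)+o(1).
\]
The left side tends to $G^*(u+\gamma'(z)y)$, and the right side tends to $D(z)+G^*(\gamma'(z)y)$. This proves the identity. The last claim holds because a continuous additive function is linear.
\end{proof}

\section{Restricting networks}\label{appendix: restrictions}

In this section we define a class of functions that contains \eqref{equation: hard} and is preserved by our restrictions. It has to allow connections that skip layers.

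\begin{definition}\label{definition: Lm}
Let $I$ be the disjoint union of layers $I_1,\dots,I_L$, each of size $m\geq1$. For $x\in\R^I$ and $v\in I$, define recursively
\[
a_v(x):=x_v+\sum_{u\in I}\omega_{vu}\ReLU(a_u(x)),\qquad f(x):=\lambda(x)+\sum_{v\in I}c_v\ReLU(a_v(x)),
\]
where $\lambda$ is a form and $\omega_{vu}=0$ unless $u$ lies on an earlier layer than $v$. We call $f$ an \defstyle{$(L,m)$-function} if the matrices $(\omega_{vu})_{v\in I_{l+1},u\in I_l}$ are superregular for $1\leq l<L$ and $c_v\neq0$ for all $v\in I_L$.
\end{definition}

Such a function is positively homogeneous, so $T_0f=f$. We begin with two simple observations.

\begin{lemma}\label{lemma: weights}
If $B$ is a superregular $m\times m$ matrix and $\nu\neq0$, then $\wt(\nu)+\wt(B^{\mathsf T}\nu)\geq m+1$.
\end{lemma}
\begin{proof}
If $B^{\mathsf T}\nu$ had $\wt(\nu)$ zero entries, these and the support of $\nu$ would select a singular square submatrix of $B$.
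\end{proof}

\begin{lemma}\label{lemma: one layer}
A $(1,m)$-function is not affine, and it is not a function of fewer than $m$ forms.
\end{lemma}
\begin{proof}
Let $u\neq0$ and choose $v$ with $u_v\neq0$. The derivative of $\lambda(x)+\sum_vc_v\ReLU(x_v)$ in direction $u$ differs by $c_vu_v\neq0$ between two open orthants that differ only in the sign of $x_v$. So the function is not affine, and it is not invariant under translations along $u$. A function of fewer than $m$ forms is invariant along some $u\neq0$.
\end{proof}

A \defstyle{restriction} is a set $S\subseteq I$ together with a map $\sigma\colon S\to\{0,1\}$. Writing $e_v$ for the unit vectors, define for $v\in S$
\[
b_v:=e_v-\sigma(v)\sum_{u\in I}\omega_{uv}e_u.
\]
These vectors form a triangular system and are thus linearly independent. The \defstyle{space} of the restriction is $Y:=\spn\{b_v\mid v\in S\}$. Its \defstyle{cone} $Z$ consists of the points $\sum_{v\in S}\alpha_vb_v$ with $\alpha_v>0$ when $\sigma(v)=1$ and $\alpha_v<0$ when $\sigma(v)=0$. The cone is open in $Y$. For $R\subseteq I$, let $W_R:=\{x\in\R^I\mid x_v=0\text{ for all }v\in R\}$.

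\begin{lemma}\label{lemma: restriction}
Let $f$ be an $(L,m)$-function, let $(S,\sigma)$ be a restriction with exactly $t<m$ elements on each layer, and let $z$ lie in its cone. On $W_S$, the tangent $T_zf$ is an $(L,m-t)$-function. If $L\geq2$, then on $W_{S\cup I_1}$ it is an $(L-1,m-t)$-function.
\end{lemma}
\begin{proof}
Let $z=\sum_{v\in S}\alpha_vb_v$, and put $\alpha_v:=0$ for $v\notin S$. Then $z_u=\alpha_u-\sum_v\omega_{uv}\ReLU(\alpha_v)$ for all $u\in I$. By induction over the layers, $a_u(z)=\alpha_u$. By Lemma~\ref{lemma: chain rule}, $T_zf$ is given by the same recursion as $f$, except that at each $v\in S$ the function $\ReLU$ is replaced by multiplication by $\sigma(v)$.

On $W_S$, the output of each $v\in S$ is thus a linear combination of outputs from earlier layers, and we eliminate it by substitution. This changes $\omega_{vu}$ only if some layer lies strictly between $u$ and $v$, and it changes $c_u$ only if $u\notin I_L$. The new matrices between consecutive layers are submatrices of the old ones, which proves the first claim. On $W_{S\cup I_1}$, all outputs of the first layer are zero, so that layer can be deleted.
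\end{proof}

Let $Y$ and $W$ be subspaces of $\R^I$. We say that a vector space $U$ of forms is \defstyle{covered} by $(Y,W)$ if every form in $U$ that vanishes on $Y$ also vanishes on $W$. In this case there is a linear map $P\colon W\to Y$ such that
\begin{equation}\label{equation: P}
\nu(Px)=\nu(x)\qquad\text{for all }\nu\in U,\ x\in W.
\end{equation}
Indeed, let $\ell$ be a linear map whose coordinates span $U$. Every form that annihilates $\ell(Y)$ annihilates $\ell(W)$, so $\ell(W)\subseteq\ell(Y)$, and $P$ can be defined on a basis of $W$.

A \defstyle{random $t$-restriction} is built in $t$ steps. In each step we pick from every layer a uniformly random element that has not been picked before, add it to $S$, and give it an independent uniformly random value of $\sigma$. The next lemma is where the layers of the network interact.

\begin{lemma}\label{lemma: random}
Let $f$ be an $(L,m)$-function with $L\geq2$, let $t\leq m/4$, and let $U$ be a space of forms of dimension at most $r$. For a random $t$-restriction with space $Y$, the probability that $U$ is not covered by $(Y,W_{S\cup I_1})$ is at most $2^{r-t/8}$.
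\end{lemma}
\begin{proof}
Let $U_j$ consist of the forms in $U$ that vanish on all vectors $b_v$ chosen in the first $j$ steps. Put $\Pi_j:=0$ if all forms in $U_j$ are supported on $I_1$, and $\Pi_j:=2^{\dim U_j}$ otherwise. If $\Pi_t=0$, then $U$ is covered.

Condition on the first $j<t$ steps, and suppose that $\Pi_j\neq0$. Choose $\nu\in U_j$ that is not supported on $I_1$, and let $I_l$, where $l\geq2$, be the last layer that meets its support. Then
\[
\nu(b_v)=\nu_v\quad(v\in I_l),\qquad\qquad
\nu(b_v)=\nu_v-\sigma(v)\sum_{u\in I_l}\omega_{uv}\nu_u\quad(v\in I_{l-1}).
\]
By Lemma~\ref{lemma: weights}, either $\nu_v\neq0$ for more than $m/2$ elements $v\in I_l$, or $\sum_{u\in I_l}\omega_{uv}\nu_u\neq0$ for more than $m/2$ elements $v\in I_{l-1}$. For each such $v$, at least one value of $\sigma(v)$ gives $\nu(b_v)\neq0$. The next step picks such a $v$ with probability at least $\frac{m/2-j}{m-j}\geq\frac13$. Hence $\dim U_{j+1}<\dim U_j$ with probability at least $\frac16$.

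Since $\Pi_j$ never increases, its expectation is multiplied by at most $\frac{11}{12}$ in each step. As $(\frac{11}{12})^8<\frac12$, we get $\Pr[\Pi_t\neq0]\leq\mathbb E[\Pi_t]\leq2^{r-t/8}$.
\end{proof}

\section{Proof of Theorem~\ref{theorem: formulae}}\label{appendix: formulae}

We work with a real-valued version of formulae. A \defstyle{superposition} over a finite-dimensional space $X$ is a finite rooted tree whose root is an inner node. Each leaf is labelled by a form on $X$, and each inner node with $p\geq1$ children is labelled by a lexicographically smooth \defstyle{gate} $\R^p\to\R$. Every node computes a function on $X$ in the natural way. The \defstyle{size} is the number of leaves. The superposition is \defstyle{$k$-branching} if each inner node has at most $k$ inner children and at most $k+1$ leaf children.

The \defstyle{tangent} of a superposition at $z\in X$ has the same tree and the same leaves. Each gate is replaced by its tangent at the argument that it receives on input $z$. By Lemma~\ref{lemma: chain rule}, a node that computed $h$ now computes $T_zh$.

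A \defstyle{block decomposition} is a partition of the inner nodes into connected sets, called blocks. The leaves of a block are the leaf children of its nodes. Its \defstyle{holes} are the inner children of its nodes that lie in other blocks. Contracting the blocks gives a tree in which the children of a block correspond to its holes.

\begin{lemma}\label{lemma: blocks}
Let $K\geq1$ be an integer. A $k$-branching superposition of size $s$ has a decomposition into at most $2s/K+1$ blocks, each with at most $kK+1$ leaves and at most $k$ holes.
\end{lemma}
\begin{proof}
Process the inner nodes from the bottom up. The piece of a node consists of the node and the pieces of its unmarked inner children. Mark the node if its piece has at least $K$ leaves, if its piece has at least two holes, or if the node is the root. The blocks are the pieces of the marked nodes.

Each inner child contributes at most $K-1$ leaves and at most one hole to the piece of its parent. So every piece has at most $k(K-1)+k+1=kK+1$ leaves and at most $k$ holes. At most $s/K$ blocks have $K$ or more leaves, and these include all blocks without holes other than the root block. In a tree, there are fewer nodes with at least two children than nodes with no children. Hence at most $s/K$ blocks have two or more holes. The only remaining block is that of the root.
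\end{proof}

The following lemma is the shrinking step. A block is called covered if the span of the forms on its leaves is covered.

\begin{lemma}\label{lemma: shrink}
Let a $k$-branching superposition compute $f$ on $X$, and fix a decomposition into $\beta$ blocks with at most $k$ holes each. Let $Y,W\subseteq X$ be subspaces, and let $Z$ be nonempty and open in $Y$. Suppose that the blocks not covered by $(Y,W)$ have $e$ leaves in total. Then for some $z\in Z$, the restriction of $T_zf$ to $W$ is computed by a $k$-branching superposition over $W$ of size at most $2\beta-1+e$.
\end{lemma}
\begin{proof}
Consider a block with $r$ holes. Composing its gates, we see that its top node computes $G(h(x),\ell(x))$. Here $G$ is lexicographically smooth, $h=(h_1,\dots,h_r)$ lists the functions computed at the holes, and the linear map $\ell$ lists the leaves. Apply Lemma~\ref{lemma: additivity} to $G$ and the restriction $\gamma$ of $(h,\ell)$ to $Z$. As there are finitely many blocks, some $z\in Z$ satisfies its conclusion for all of them.

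Take the tangent of the superposition at $z$ and restrict all leaves to $W$. The top node of the block now computes $G^*(h^*(x),\ell(x))$, where $G^*=T_{\gamma(z)}G$ and $h^*=T_zh$. For $y\in Y$ we have $\gamma'(z)y=(h^*(y),\ell(y))$. Thus both $h^*(y)$ and $G^*(h^*(y),\ell(y))$ are linear in $y\in Y$.

Suppose that the block is covered. By \eqref{equation: P}, there is a linear map $P\colon W\to Y$ with $\ell(Px)=\ell(x)$. For $x\in W$ we then have $(h^*(x),\ell(x))=(h^*(x)-h^*(Px),0)+\gamma'(z)Px$, and Lemma~\ref{lemma: additivity} gives
\[
G^*\bigl(h^*(x),\ell(x)\bigr)=G^*\bigl(h^*(x)-h^*(Px),\,0\bigr)+G^*\bigl(h^*(Px),\ell(Px)\bigr).
\]
The $r$ coordinates of $h^*(Px)$ and the last summand are forms in $x$. We may therefore replace the block by the single gate $(u,u',u'')\mapsto G^*(u-u',0)+u''$, whose children are the $r$ holes and $r+1$ new leaves. This does not change the function computed at the top of the block, so we can do it for all covered blocks at once.

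Since $r\leq k$, the result is $k$-branching. There are $\beta-1$ holes in total, so there are at most $2\beta-1$ new leaves.
\end{proof}

\begin{proposition}\label{proposition: superpositions}
Let $f$ be an $(L,m)$-function, and let $A$ be a superregular matrix of order $Lm$. Suppose that a $k$-branching superposition, whose leaves are coordinates of $A^{-1}x$, computes $f$ plus a constant near the origin. Then its size is at least $\bigl(\frac{m}{1280kL}\bigr)^{L+1}$.
\end{proposition}
\begin{proof}
The size $s_0$ is at least $1$, so we may assume that $m\geq1280kL$. By taking the tangent at the origin, we may assume that the superposition computes $f$ everywhere. Put
\[
t:=\Bigl\lfloor\frac m{4L}\Bigr\rfloor,\qquad K:=\Bigl\lfloor\frac m{128kL}\Bigr\rfloor.
\]
Then $K\geq10$, $K\geq\frac m{256kL}$ and $t\geq32kK\geq16(kK+1)$. We perform $L$ rounds. Each begins by decomposing the current superposition as in Lemma~\ref{lemma: blocks}. We claim that after round $j$ we have a $k$-branching superposition that computes an $(L-j+1,m-jt)$-function and whose size satisfies
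\begin{equation}\label{equation: recurrence}
s_j\leq\frac5Ks_{j-1}+1.
\end{equation}

In the first round, let $S$ contain any $t$ elements of each layer, and let $\sigma=0$. Then $Y=\spn\{e_v\mid v\in S\}$. Let $\nu$ be a form in the span of the leaves of a block. It is a combination of at most $kK+1\leq t$ coordinates of $A^{-1}x$, which means that $\wt(A^{\mathsf T}\nu)\leq t$. If $\nu$ vanishes on $Y$, then $\wt(\nu)\leq Lm-t$, so $\nu=0$ by Lemma~\ref{lemma: weights}. Hence all blocks are covered by $(Y,W_S)$. Lemmas~\ref{lemma: restriction} and~\ref{lemma: shrink}, applied with the cone of the restriction, give a superposition of size at most $4s_0/K+1$ for an $(L,m-t)$-function.

In a round $j$ with $2\leq j\leq L$, the current function has at least two layers. Each has size at least $3m/4$, which is at least $4t$ because $L\geq2$. Take a random $t$-restriction. By Lemma~\ref{lemma: random}, a given block fails to be covered by $(Y,W_{S\cup I_1})$ with probability at most
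\[
2^{kK+1-t/8}\leq2^{-(kK+1)}\leq1/K.
\]
So for some restriction, the uncovered blocks have at most $s_{j-1}/K$ leaves in total. Lemmas~\ref{lemma: restriction} and~\ref{lemma: shrink} now give the claim for round $j$.

Since $5/K\leq\frac12$, the recurrence \eqref{equation: recurrence} yields $s_L\leq(5/K)^Ls_0+2$. The last superposition computes a $(1,m-Lt)$-function, so $s_L\geq m-Lt\geq3m/4$ by Lemma~\ref{lemma: one layer}. Therefore
\[
s_0\geq\Bigl(\frac K5\Bigr)^L\Bigl(\frac{3m}4-2\Bigr)\geq\Bigl(\frac m{1280kL}\Bigr)^{L+1}.\qedhere
\]
\end{proof}

We can now prove the theorem.

\firsttheorem*
\begin{proof}
We use the notation of Section~\ref{section: hard networks}. As a function of $x=A\xi$, the function $f$ in \eqref{equation: hard} is an $(L,m)$-function. Let $\varphi$ represent $N_{w,d}$ with scaling parameter $\kappa$. Extend its connectives to real arguments by truncation. Absorb the values of subformulae without proposition symbols into the gates above them. Replace each $p_j$ by the leaf $\xi_j=(A^{-1}x)_j$ and absorb $\scale_\kappa$ into its parent. Finally, add the gate $\scale_\kappa^{-1}$ at the root.

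The result is a $k$-branching superposition that computes $1+f$ near the origin, and its size is the length of $\varphi$. We have $L+1=d$ and $m\geq w/(2d)$, so the bound follows from Proposition~\ref{proposition: superpositions}.
\end{proof}

\section{Proof of Theorem~\ref{theorem: depth}}\label{appendix: depth}

Here the activation functions need not have tangents, so we use limits along subsequences.

\secondtheorem*
\begin{proof}
Let $L=d-1\geq2$ and $m=\lfloor w/d\rfloor$, and put $t:=\lfloor m/(4L)\rfloor\geq w/(4d^2)-1$. Suppose for contradiction that a generalised network as in the statement has fewer than $2^{t/8-k}$ hidden neurons. Allowing empty layers, we may assume that it has exactly $L-1$ hidden layers. In the coordinates $x=A\xi$, it computes an $(L,m)$-function $f$ plus a constant near the origin. We show how to remove one layer from both sides.

A neuron on the first layer computes $h(x)=G(\ell(x))$, where $\ell$ consists of $k$ forms. By Lemma~\ref{lemma: random} and a union bound, there is a restriction with $t$ elements on each layer such that, for every first-layer neuron, the span of these forms is covered by $(Y,W)$. Here $W:=W_{S\cup I_1}$. By Rademacher's theorem, there is a point $z$ in the cone, as close to the origin as we wish, at which $h|_Y$ is differentiable for all these neurons. By \eqref{equation: P}, for each of them there is a linear map $P\colon W\to Y$ with $h(z+x)=h(z+Px)$ for $x\in W$. Hence
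\begin{equation}\label{equation: linear limit}
\lim_{\varepsilon\downarrow0}\frac{h(z+\varepsilon x)-h(z)}\varepsilon\quad\text{exists and is linear in }x\in W.
\end{equation}

For $\varepsilon>0$, replace the activation function $G$ of every hidden neuron by
\[
G_\varepsilon(u):=\frac{G(u_0+\varepsilon u)-G(u_0)}\varepsilon,
\]
where $u_0$ is the argument of $G$ on input $z$, and delete the constant term of the output. By induction over the layers, a neuron that computed $h$ now computes $(h(z+\varepsilon x)-h(z))/\varepsilon$. The same holds for the output.

The functions $G_\varepsilon$ vanish at $0$. On any ball, they are Lipschitz with a common constant once $\varepsilon$ is small. By the Arzel\`a--Ascoli theorem, along some sequence $\varepsilon\to0$ they converge locally uniformly to Lipschitz functions, for all neurons simultaneously. The network with these limits as activation functions computes $T_zf$. On $W$, its first-layer neurons are linear by \eqref{equation: linear limit}, so they can be eliminated by substitution. By Lemma~\ref{lemma: restriction}, we obtain a generalised network of arity $k$ with $L-2$ hidden layers that computes an $(L-1,m-t)$-function, and the number of neurons has not increased.

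The layers of the target keep size at least $3m/4\geq4t$, so this step can be performed $L-1$ times. In the end, an affine function equals a $(1,m-(L-1)t)$-function, contradicting Lemma~\ref{lemma: one layer}. Thus there are at least $2^{t/8-k}\geq2^{w/(32d^2)-k-1}$ hidden neurons.
\end{proof}

\section{Proof of Theorem~\ref{theorem: Lipschitz}}\label{appendix: Lipschitz}

We use three known results.
\begin{itemize}
\item A continuous piecewise affine function on $[0,1]^n$ is a maximum of minima of its pieces \cite{Ovchinnikov}.
\item A real-valued Lipschitz function on a subset of $\R^2$ extends to a Lipschitz function on $\R^2$ \cite{McShane}.
\item The majority function has monotone Boolean formulae of polynomial size \cite{Valiant}. For an odd number of arguments, reading $\wedge$ as $\min$ and $\vee$ as $\max$ turns such a formula into one for the median.
\end{itemize}

We first build a formula with Lipschitz gates $\R^2\to\R$. After multiplying $f$ by a positive integer, we may assume that its pieces have integer coefficients. Put $x_0:=1$ and $n':=n+1$, so that the pieces become integer forms in $x=(x_0,\dots,x_n)$. Let $\cP$ consist of the pieces and the forms $0$ and $x_0$, and let $H:=\{p-p'\mid p,p'\in\cP\}$.

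Choose an integer $C\geq2$ with two properties. The absolute values of the coefficients of each $\ell\in H$ sum to at most $C$. Whenever $\ell\in H$ is a combination of linearly independent members of $H$, the absolute values of the coefficients of this combination also sum to at most $C$.

\begin{lemma}\label{lemma: clusters}
For each $x$, the nonzero numbers $|\ell(x)|$ with $\ell\in H$ lie in at most $n'$ intervals of the form $[\mu,C\mu]$ with $\mu>0$.
\end{lemma}
\begin{proof}
List $H$ in nondecreasing order of $|\ell(x)|$, and keep each form that is not in the span of its predecessors. At most $n'$ forms are kept. Any nonzero $\ell\in H$ is a combination of the forms kept up to its position. If the last of these has absolute value $\mu$ at $x$, then $\mu\leq|\ell(x)|\leq C\mu$.
\end{proof}

We call these intervals the \defstyle{clusters} of $x$. Put
\[
T:=4n'^2+1,\qquad\Lambda:=20C^2,\qquad D:=8C\Lambda^{T+n'+1},\qquad J:=2C(D+2)+1.
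\]
A \defstyle{shift} is a pair $(c,\theta)$ with $c\in\{0,\dots,T-1\}$ and $\theta\in\{0,\frac1T,\dots,\frac{T-1}T\}$. Its \defstyle{scales} are the numbers $\Lambda^{c+Ti}$ with $i\in\Z$. For $\mu>0$, let $\up(\mu)$ be the least scale that is at least $\mu$, and put $\up(0):=0$. An input $x$ is \defstyle{good} for the shift if the following hold for every $\ell\in H$ with $\ell(x)\neq0$:
\begin{enumerate}
\item[(G1)] there is no scale in $\bigl[\frac12|\ell(x)|,\,2|\ell(x)|\bigr]$;
\item[(G2)] for $r=\up(|\ell(x)|)$ and $0\leq j\leq n$, the distance from $Dx_j/r-\theta$ to $\Z$ is at least $\frac1{2T}$.
\end{enumerate}

\begin{lemma}\label{lemma: shifts}
Every input is good for more than half of the shifts.
\end{lemma}
\begin{proof}
For a cluster $[\mu,C\mu]$, the interval $[\mu/2,2C\mu]$ contains at most one power of $\Lambda$. So for all but at most $n'$ values of $c$, none of these intervals contains a scale. For such a $c$, condition (G1) holds and $\up$ is constant on each cluster. Condition (G2) then involves at most $n'^2$ pairs $(r,j)$, each of which excludes at most one $\theta$. The fraction of excluded shifts is at most $(n'+n'^2)/T<\frac12$.
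\end{proof}

Fix a shift. We describe computations by a machine with configurations $(q,r,\alpha)$. Here $q$ belongs to a finite set of control states, $r$ is a scale or $0$, and $\alpha\in\R$ satisfies $|\alpha|\leq Er$ for a constant $E$. If $r=0$, the machine has halted, and further steps have no effect. A \defstyle{program} is a fixed sequence of steps of the following kinds, where the index $j$ is fixed in advance for each step and $\{\cdot\}$ denotes the fractional part.
\begin{itemize}
\item \emph{Read:} record $\lfloor Dx_j/r-\theta\rfloor \bmod J$ in the control state.
\item \emph{Add:} add $\lambda\frac rD\{Dx_j/r-\theta\}+\lambda'r$ to $\alpha$, where $\lambda$ and $\lambda'$ depend only on $q$.
\item \emph{Rectify:} replace $\alpha$ by $\ReLU(\alpha)$.
\item \emph{Zoom:} replace $(r,\alpha)$ by $(\up(\alpha),0)$. This step may be used only when $\alpha\leq r$ and $\alpha=|\ell(x)|$ for some $\ell\in H$.
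\end{itemize}
After any step, the control state may be updated as a function of itself. A program starts in a fixed control state with $r=\up(1)$ and $\alpha=0$, and its output is the final value of $\alpha$. Since $x_0\in H$, every scale that it visits has the form $\up(|\ell(x)|)$ with $\ell\in H$.

\begin{lemma}\label{lemma: simulation}
For each program with $s\geq 1$ steps, there is a formula of length $O(s)$ with binary Lipschitz gates that computes its output on all good inputs.
\end{lemma}
\begin{proof}
Number the control states by integers in $[Q,2Q]$ for some $Q\geq1$, and encode a configuration by $h:=4Erq+\alpha$. Then $3EQr\leq h\leq9EQr$. Consider two configurations, not both halted, with $(q,r)\neq(\tilde q,\tilde r)$. Distinct scales differ by a factor of at least $80$, so
\begin{equation}\label{equation: separation}
|h-\tilde h|\geq2E\max\{r,\tilde r\}.
\end{equation}
In particular, the code $h'$ after a step is a function of $(h,x_j)$. We show that this function is Lipschitz on the set of pairs that arise from good inputs.

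The scale never increases, so $|h'-\tilde h'|\leq9EQ\max\{r,\tilde r\}$ always. If $(q,r)\neq(\tilde q,\tilde r)$, this and \eqref{equation: separation} suffice. Suppose that $(q,r)=(\tilde q,\tilde r)$ and $r>0$, so that $h-\tilde h=\alpha-\tilde\alpha$. There are three cases.
\begin{itemize}
\item The step reads or adds. If the integer parts of $Dx_j/r-\theta$ and $D\tilde x_j/r-\theta$ agree, then $|h'-\tilde h'|\leq|\alpha-\tilde\alpha|+|\lambda|\,|x_j-\tilde x_j|$, with $\lambda=0$ for a read. If they differ, then $|x_j-\tilde x_j|\geq r/(DT)$ by (G2), and the bound $9EQr$ suffices.
\item The step rectifies. Then $|h'-\tilde h'|\leq|\alpha-\tilde\alpha|$.
\item The step zooms. If $\up(\alpha)=\up(\tilde\alpha)$, then $h'=\tilde h'$. Otherwise assume that $\alpha>\tilde\alpha$. Then $\tilde\alpha\leq\alpha/2$ by (G1), and $|h'-\tilde h'|\leq9EQ\up(\alpha)\leq18EQ\Lambda^T|\alpha-\tilde\alpha|$.
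\end{itemize}
The final map $h\mapsto\alpha$ is also Lipschitz, by \eqref{equation: separation}. Extend all these maps by McShane's theorem and compose them in a chain. Constant arguments are absorbed into the gates, and missing arguments are filled with an ignored variable.
\end{proof}

\begin{lemma}\label{lemma: programs}
There are $n'$ programs with $O(n^3)$ steps each whose outputs sum to $f(x)$ on every input. The constant in $O(n^3)$ is absolute.
\end{lemma}
\begin{proof}
The programs run in stages. At the start of a stage, $\alpha=0$, and the control state holds a set $F\subseteq H$ and the signs of $\ell(x)$ for all $\ell\in H\setminus F$. We maintain the following invariant.
\begin{enumerate}
\item[(a)] $F=H\cap\spn F$.
\item[(b)] $|\ell(x)|<|\ell'(x)|$ for all $\ell\in F$ and $\ell'\in H\setminus F$.
\item[(c)] $r=\up(\mu)$, where $\mu=|\ell(x)|$ for some $\ell\in F$, and $|\ell'(x)|\leq C\mu$ for all $\ell'\in F$.
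\end{enumerate}
Initially this holds with $F=H$ and $\mu=1$. We describe a stage with $r>0$.

\emph{Evaluating forms.} Put $g:=r/D$, and write $x_j=g(i_j+\theta+\phi_j)$ with $i_j\in\Z$ and $\phi_j\in[0,1)$. Read all $i_j\bmod J$. For $\ell=\sum_j\ell_jx_j\in F$, put $i_\ell:=\sum_j\ell_ji_j$. Then
\[
\ell(x)=g\Bigl(i_\ell+\theta\sum_j\ell_j\Bigr)+\sum_j\ell_j\,g\phi_j,\qquad|\ell(x)-gi_\ell|\leq2Cg.
\]
By (c), $|i_\ell|\leq C(D+2)<J/2$, so the control state determines $i_\ell$. Hence $n'$ add steps can add the exact value $\ell(x)$ to $\alpha$, for any $\ell\in F$ selected by the control state.

\emph{Shrinking $F$.} Put $\tau_e:=r\Lambda^{-T-e}$ for $1\leq e\leq n'+1$. Then $2Cg\leq\tau_e/4$ and $C\tau_e<\mu$. Since $\Lambda>16C^2$, each cluster meets at most one of the intervals $[\tau_e/4,4C\tau_e]$, so one of these intervals meets no cluster. It follows that for some $e$, no number $|gi_\ell|$ with $\ell\in F$ lies in $[\tau_e/2,2C\tau_e]$. Take the least such $e$ and let
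\[
F':=\{\ell\in F\mid|gi_\ell|<\tau_e/2\}.
\]
The ratios $\tau_e/g$ do not depend on $r$, so the control state determines $F'$. Members of $F'$ satisfy $|\ell(x)|<\tau_e$. Members of $F\setminus F'$ satisfy $|\ell(x)|>C\tau_e$ and have the sign of $i_\ell$. Members of $H\setminus F$ satisfy $|\ell(x)|>\mu>C\tau_e$. So $F'$ satisfies (b), and it satisfies (a) by the choice of $C$. The form with absolute value $\mu$ is not in $F'$, so $\dim\spn F'<\dim\spn F$.

\emph{Finding the next scale.} Choose a basis of $\spn F'$ in $F'$, and pad it with zero forms to a list of length $n'$. Using the identity $\max\{\alpha,\ell(x)\}=\ReLU(\alpha-\ell(x))+\ell(x)$ for the listed forms and their negatives, compute in $\alpha$ the maximum of their absolute values. Then zoom. This establishes (c) for $F'$.

A stage takes $O(n^2)$ steps in an order that does not depend on $x$, and $|\alpha|/r$ remains bounded by a constant depending only on $C$. Let $F_0=H,F_1,\dots,F_b$ be the sets that occur until the machine halts. The dimension drops in each stage, so $b\leq n'$. By (c), all forms in $F_b$ vanish at $x$.

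\emph{Recovering $f$.} For $0\leq i\leq b$, call $p,p'\in\cP$ equivalent if $p-p'\in F_i$. By (a), this is an equivalence relation. By (b), forms with equal values at $x$ are equivalent, and the classes are intervals when $\cP$ is ordered by the values at $x$. The stored signs determine the order of the classes. As $f$ is a maximum of minima of members of $\cP$, they also determine the class that contains the forms $p$ with $p(x)=f(x)$. Let $p^{(i)}$ be the first member of this class in a fixed enumeration of $\cP$ that starts with $0$.

Then $p^{(0)}=0$ and $p^{(b)}(x)=f(x)$. The classes are nested, so $p^{(i+1)}-p^{(i)}\in F_i$. For $0\leq i<n'$, program $i$ runs $i$ stages and then performs the read steps of the next stage. At this point its control state determines $p^{(i)}$ and $p^{(i+1)}$, and it adds $(p^{(i+1)}-p^{(i)})(x)$ to $\alpha=0$. If $i\geq b$, the machine has already halted and the output is $0$. The outputs telescope to $f(x)$.
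\end{proof}

We can now prove the theorem.

\thirdtheorem*
\begin{proof}
By Lemmas~\ref{lemma: simulation} and~\ref{lemma: programs}, each shift has a formula of length $O(n^4)$ with binary Lipschitz gates that equals $f$ on the inputs that are good for it. The number $T^2=O(n^4)$ of shifts is odd. By Lemma~\ref{lemma: shifts}, the median of these formulae equals $f$ on the whole cube. Valiant's theorem gives a formula for this median whose length is bounded by a polynomial in $n$ that does not depend on $f$.

Finally, all subformulae are bounded on the cube. We rescale their values affinely into $[0,1]$, undo the rescaling in the parent gates, and truncate the output of every gate to $[0,1]$. At the root we also undo the initial multiplication of $f$ by an integer. The gates are now Lipschitz connectives, and the truth function is $f$.
\end{proof}

\end{document}
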